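# A Short Convergence Proof for Generalized Regression Neural Networks in a Time-Varying Environment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rutkowski (2004) showed that a recursive generalized regression neural network (GRNN) can follow a regression function that changes with time. We give a short, self-contained proof of this result. The setting is the original one: independent observations, finite variances, a fixed input point, and positive gains that tend to zero and have a divergent sum. The error recursion is restarted from zero at a late time and bounded there by one convexity inequality. 1) An induction gives mean-square convergence of the numerator of the network when a single quantity, combining variance, bias and drift, tends to zero. 2) A telescoping sum gives convergence with probability one when this quantity is summable against the gains. 3) Restarting halfway gives the speed of convergence for power gains, with a restriction on $k$ for the gain $k/n$ that cannot be dropped. 4) Convergence of the network follows under Rutkowski's two conditions on the denominator. No martingale convergence theorem or lemma on recursive inequalities is used, and the bias assumptions are weaker than the original ones.**

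***Index Terms*—Convergence, generalized regression neural networks (GRNN), orthogonal series kernel, Parzen kernel, stochastic approximation, time-varying environment.**

## I. Introduction

The GRNN of Specht [1] implements the kernel regression estimate of Nadaraya [2] and Watson [3]. It was designed for identically distributed data. Rutkowski [4] adapted it to independent pairs $(X_n,Y_n)\in\mathbb R^p\times\mathbb R$ whose distribution depends on $n$. Let $f_n$ be the density of $X_n$, and put

$$\phi_n^*(x)=E[Y_n\mid X_n=x],\qquad R_n(x)=f_n(x)\phi_n^*(x).$$

Given kernels $K_n$ and gains $a_n$, the function $R_n$ is learned by

$$\hat R_n(x)=(1-a_n)\hat R_{n-1}(x)+a_nY_nK_n(x,X_n),\qquad \hat R_0=0. \tag{1}$$

When $f_n=f$, the output of the network is

$$\hat\phi_n(x)=\hat R_n(x)/\hat f_n(x), \tag{2}$$

where $\hat f_n$ estimates $f$. The main result of [4] is that $\hat\phi_n(x)-\phi_n^*(x)\to0$ under conditions on variance, bias, drift and $\hat f_n$. It consists of two general learning theorems for (1), which contain the difficulty, and a passage to the quotient (2). These are Theorems 1, 2 and 4 of [4].

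Procedure (1) is a dynamic stochastic approximation in the sense of Dupač [5]. We know three ways of proving its convergence.

a) *Almost supermartingales.* The proof in [4] derives a five-term recursive inequality. It then quotes a lemma of Braverman and Rozonoer [6] for convergence and a lemma of Chung [7] for the speed. The Robbins–Siegmund theorem [8] can serve the first purpose; see [9] for biased noise with unbounded variance. Norkin and Kirilyuk [10] treat projected kernel estimates of bounded moving targets with martingale convergence and lemmas on sequences.

b) *Weighted sums.* One solves (1) explicitly and applies Kolmogorov's theorem on random series and the lemmas of Kronecker and Toeplitz.

c) *Convergence in mean followed by a maximal inequality.* This method goes back to Dvoretzky [11]. A recent general version, based on Ville's inequality, is due to Neri, Pischke and Powell [12]. It is the closest to ours.

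Our proof uses the linearity of (1). Two solutions with the same input merge, so the error may be replaced by a solution that starts from zero as late as we please. For that solution no convergence has to be proved: an upper bound is enough. The paper contributes the following.

1) We prove Theorems 1, 2 and 4 of [4] at full strength and from first principles.
2) We recover the speed of convergence in Theorem 3 of [4] for gains $kn^{-a}$ with $0<a<1$. For $a=1$ that statement fails when $k$ is small, and we prove it for exponents below $2k$.
3) We recover Theorems 5–8 of [4], on the Parzen and orthogonal series kernels, with weaker bias assumptions.

The individual devices are classical. The first-exit argument is Kolmogorov's [13] and is used for stochastic approximation in [11]. Restarted recursions appear in Tsitsiklis [14], where their smallness is deduced from a convergence theorem; we argue in the opposite direction. Splitting time at $n/2$ is familiar from the analysis of stochastic gradient methods [15]. Our contribution is to arrange these devices so that the auxiliary results in a)–c) are not needed.

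Section II recalls the kernels. Section III states the learning theorems, and Section IV the convergence of the network. Sections V and VI specialize the results. Section VII compares the proofs. The Appendix proves the theorems.

## II. Kernel Functions

Sections III and IV allow arbitrary measurable kernels $K_n$. The two families below, taken from [4], are needed only in Sections V and VI.

### A. Parzen Kernel

Let $h_n>0$, $h_n\to0$, and

$$K_n(x,u)=h_n^{-p}K\!\left(\frac{x-u}{h_n}\right),\qquad K(u)=\prod_{i=1}^pH(u^{(i)}). \tag{3}$$

The function $H$ is bounded and, for some integer $r\ge1$,

$$\int H(v)\,dv=1,\qquad \int v^jH(v)\,dv=0\quad(1\le j<r),\qquad \int|v^rH(v)|\,dv<\infty .$$

### B. Orthogonal Series Kernel

Let $g_0,g_1,\dots$ be orthonormal on an interval $\Delta$, with $|g_j|\le G_j$, and let the inputs lie in $\Delta^p$. For a multi-index $\underline j$ write $\Psi_{\underline j}(x)=\prod_i g_{j_i}(x^{(i)})$ and $|\underline j|=\max_i j_i$. Given integers $q(n)\ge0$, put

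$$K_n(x,u)=\sum_{|\underline j|\le q(n)}\Psi_{\underline j}(x)\Psi_{\underline j}(u). \tag{4}$$

## III. General Learning Theorems

Fix a point $x$ and omit it from the notation. As in [4], the pairs $(X_n,Y_n)$ are independent, the variables $\xi_n=Y_nK_n(x,X_n)$ have finite variances, and

$$a_n>0,\qquad a_n\to0,\qquad \sum_n a_n=\infty. \tag{5}$$

Denote the variance, the bias, the drift and the error by

$$v_n=\operatorname{var}\xi_n,\qquad b_n=E\xi_n-R_n,\qquad d_n=R_{n+1}-R_n,\qquad I_n=|\hat R_n-R_n|.$$

All our assumptions are expressed through

$$s_n=a_nv_n+\left(|b_n|+\frac{|d_n|}{a_n}\right)^2. \tag{6}$$

***Theorem 1:***

(a) If $s_n\to0$, then $EI_n^2\to0$.

(b) If $\sum_n a_ns_n<\infty$, then $I_n\to0$ with probability one.

Theorem 1 of [4] assumes

$$a_nv_n\to0,\qquad b_n/a_n\to0,\qquad d_n/a_n\to0,$$

and Theorem 2 of [4] assumes

$$\sum_n a_n^2v_n<\infty,\qquad \sum_n b_n^2/a_n<\infty,\qquad \sum_n d_n^2/a_n<\infty.$$

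Since $s_n\le a_nv_n+2b_n^2+2d_n^2/a_n^2$ and $a_n\to0$, these imply the hypotheses of (a) and (b), respectively. For the bias we need only $b_n\to0$ in (a) and $\sum a_nb_n^2<\infty$ in (b). For bounded targets, bias conditions that avoid the factor $1/a_n$ also appear in [10].

***Theorem 2:*** Let $a_n=kn^{-a}$ with $k>0$ and $0<a\le1$. Suppose that $s_n=O(n^{-\rho})$ for some $\rho>0$, where $\rho<2k$ if $a=1$. Then $EI_n^2=O(n^{-\rho})$.

Theorem 3 of [4] assumes $v_n=O(n^{\alpha})$, $d_n=O(n^{-\beta})$ and $b_n=O(n^{-\gamma})$, with positive exponents and

$$\rho_0=\min\{a-\alpha,\ \beta-a,\ 2(\gamma-a)\}>0.$$

It asserts that $EI_n^2=O(n^{-2\gamma}+n^{-\rho_0})$. These assumptions give $s_n=O(n^{-\rho_1})$ with

$$\rho_1=\min\{a-\alpha,\ 2(\beta-a),\ 2\gamma\}\ge\rho_0.$$

Theorem 2 therefore yields the assertion when $a<1$, and when $a=1$ and $\rho_0<2k$.

*Remark 1:* No restriction on $k$ is stated in [4], but one is needed. Take $X_n$ uniform on $[0,1]$, $Y_n=1$, $K_n\equiv1$, and $a_n=k/n$ with $0<k<1$. Then $v_n=b_n=d_n=0$, while

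$$I_n^2=\prod_{j=1}^n(1-k/j)^2\asymp n^{-2k}.$$

For $k=1/8$, $\alpha=1/2$ and $\beta=\gamma=2$, the error is of order $n^{-1/4}$, whereas the asserted bound is $O(n^{-1/2})$. We make no claim at the endpoint $\rho=2k$.

## IV. Convergence of the GRNN

Let $f_n=f$, and set $\hat\phi_n=0$ when $\hat f_n=0$. In [4], $\hat f_n$ is computed by (1) with $Y_n=1$, $a_n=1/n$ and its own kernels. Its particular form plays no role in the next theorem, which uses the three conditions of [4]:

- *Condition A:* $I_n\to0$.
- *Condition B:* $\hat f_n(x)\to f(x)>0$.
- *Condition C:* $\phi_n^*(x)\,(\hat f_n(x)-f(x))\to0$.

***Theorem 3:*** If Conditions A, B and C hold in probability (with probability one), then

$$\hat\phi_n(x)-\phi_n^*(x)\to0$$

in probability (with probability one). In particular, under B and C in the corresponding mode, $s_n\to0$ gives convergence in probability, and $\sum a_ns_n<\infty$ gives convergence with probability one.

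## V. The GRNN Based on the Parzen and Orthogonal Series Kernels

We keep $f_n=f$ and define

$$m_n'=\sup_u f(u)E[Y_n^2\mid X_n=u],\qquad m_n''=EY_n^2,\qquad \delta_n=|\phi_{n+1}^*(x)-\phi_n^*(x)|.$$

For kernel (3), assume that $R_n$ is $r$ times continuously differentiable on $\mathbb R^p$ and that its partial derivatives of order $r$ are bounded in modulus by $D_n$. Put

$$\kappa_n=h_n^{-p},\qquad S_n=h_n^rD_n.$$

For kernel (4), put

$$\kappa_n=\Bigg(\sum_{j=0}^{q(n)}G_j^2\Bigg)^{p},\qquad S_n=\Bigg|\sum_{|\underline j|\le q(n)}\Psi_{\underline j}(x)\int R_n\Psi_{\underline j}-R_n(x)\Bigg|.$$

In both cases let $w_n=\min\{\kappa_nm_n',\ \kappa_n^2m_n''\}$, assumed finite.

***Theorem 4:*** For either kernel, the following hold.

(a) If $a_nw_n\to0$, $S_n\to0$ and $\delta_n/a_n\to0$, then $EI_n^2\to0$.

(b) If $\sum_n\left(a_n^2w_n+a_nS_n^2+\delta_n^2/a_n\right)<\infty$, then $I_n\to0$ with probability one.

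This contains Theorems 5–8 of [4], whose bias conditions require at least $S_n/a_n\to0$ and $\sum S_n^2/a_n<\infty$, respectively.

## VI. Multiplicative Nonstationarity

One example shows the effect of the weaker bias assumption. Consider

$$Y_n=n^t\phi(X_n)+Z_n,$$

where $Z_n$ is independent of $X_n$ and has mean zero and variance $\sigma^2$. Suppose that $f(x)>0$, that $f$ and $\phi^2f$ are bounded, and that $f$ and $\phi f$ have bounded continuous partial derivatives of order $r$ on $\mathbb R^p$. Let

$$0<t<\frac{r}{3r+p}. \tag{7}$$

Then we can choose $\eta>t/r$ and $a$ with $p\eta+2t<a<1-t$. Use kernel (3) with $h_n=n^{-\eta}$ in both parts of (2), with gain $n^{-a}$ in the numerator and $1/n$ in the denominator.

For the numerator, $w_n=O(n^{p\eta+2t})$, $S_n=O(n^{t-r\eta})$ and $\delta_n=O(n^{t-1})$. Theorem 4(a) gives Condition A in probability.

For the denominator, the drift is zero, and the bounds (15) below give $s_n=O(n^{-\rho})$ with

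$$\rho=\min\{1-p\eta,\ 2r\eta\}\in(2t,1).$$

Theorem 2 with $k=1$ gives $n^{2t}E(\hat f_n-f)^2\to0$, and hence Conditions B and C in probability.

Thus the network tracks $n^t\phi(x)$ in probability throughout the range (7). The range obtained for this kernel in [4, Sec. X] is $0<t<(r-p)/(3r)$. It is smaller than (7), and it is empty when $p\ge r$.

## VII. Summary and Discussion

The proof of the learning theorems consists of the identity (9), the inequality (10), an induction and a telescoping sum. The table lists what each method requires once its basic recursion has been written down.

| Method | Mean square | Probability one |
|---|---|---|
| Almost supermartingales [4], [6], [8] | Convergence lemma for recursive inequalities | Supermartingale convergence theorem, then identification of the limit |
| Weighted sums | Explicit solution and Toeplitz's lemma | In addition, Kolmogorov's series theorem and Kronecker's lemma |
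| Maximal inequality [12] | Convergence lemma for recursive inequalities | Lower limit zero in mean, an auxiliary supermartingale and Ville's inequality |
| Restart | Induction (11) | Telescoping sum (12) |

Method c) must first show that the error is small in mean at some late time. The restart makes it exactly zero at that time, so this step disappears. The speed of convergence comes from the same bound (11), without Chung's lemma. The price is generality: the theorems in [8] and [12] cover nonlinear procedures, whereas our argument is written for the linear procedure (1).

We also compare $\hat R_n$ with the *next* target $R_{n+1}$. The drift then enters as $d_n/a_n$, exactly as in the hypotheses. Inequality (108) of [4] divides $d_n^2$ by $a_{n+1}$ instead. Applying it under those hypotheses calls for some control of $a_n/a_{n+1}$, which (5) does not supply and which our proof does not need.

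## Appendix

Write $\|U\|=(EU^2)^{1/2}$.

***Proof of Theorem 1:*** Put $z_n=\hat R_n-R_{n+1}$. By (1),

$$z_n=(1-a_n)z_{n-1}+a_n\zeta_n,\qquad \zeta_n=\xi_n-R_n-d_n/a_n. \tag{8}$$

The $\zeta_n$ are independent, with means $\mu_n=b_n-d_n/a_n$ and variances $v_n$, so $\mu_n^2+a_nv_n\le s_n$. We have $I_n=|z_n+d_n|$, and $d_n^2\le a_n^2s_n\to0$ under either hypothesis. It therefore suffices to show that $z_n\to0$.

Take any $m$ such that $a_n\le1$ for all $n>m$. Let $y_n$, $n\ge m$, solve (8) with $y_m=0$. Subtracting the two recursions gives

$$z_n=y_n+P_{m,n}z_m,\qquad P_{m,n}=\prod_{j=m+1}^n(1-a_j)\le\exp\Bigg(-\sum_{j=m+1}^na_j\Bigg)\xrightarrow[n\to\infty]{}0. \tag{9}$$

For $n>m$, independence and the convexity of the square give

$$\begin{aligned}E[y_n^2\mid\zeta_1,\dots,\zeta_{n-1}]&=\big((1-a_n)y_{n-1}+a_n\mu_n\big)^2+a_n^2v_n\\&\le(1-a_n)y_{n-1}^2+a_ns_n.\end{aligned} \tag{10}$$

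(a) The right side of (10) is a convex combination of $y_{n-1}^2$ and $s_n$. By induction, $Ey_n^2\le\sup_{j>m}s_j$. Hence

$$\|z_n\|\le P_{m,n}\|z_m\|+\sup_{j>m}\sqrt{s_j}. \tag{11}$$

Let $n\to\infty$ and then $m\to\infty$.

(b) Fix $\varepsilon>0$, and let $\tau$ be the first $j>m$ with $|y_j|>\varepsilon$, or $\infty$ if there is none. The event $\{\tau\ge j\}$ is determined by $\zeta_1,\dots,\zeta_{j-1}$. So (10) gives

$$\varepsilon^2P(\tau\le n)\le Ey_{\min(\tau,n)}^2=\sum_{j=m+1}^nE\big[\mathbf 1_{\{\tau\ge j\}}(y_j^2-y_{j-1}^2)\big]\le\sum_{j>m}a_js_j. \tag{12}$$

By (9), $\limsup|z_n|>\varepsilon$ implies $\tau<\infty$. Therefore

$$P\Big(\limsup_n|z_n|>\varepsilon\Big)\le\varepsilon^{-2}\sum_{j>m}a_js_j.$$

The left side does not depend on $m$, and the right side tends to zero as $m\to\infty$. Since $\varepsilon$ is arbitrary, $z_n\to0$ with probability one. ∎

***Proof of Theorem 2:*** Let $s_j\le c^2j^{-\rho}$, and put $u_n=n^{\rho/2}\|z_n\|$. For large $n$, inequality (11) with $m=\lceil n/2\rceil$ gives

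$$u_n\le2^{\rho/2}\left(P_{m,n}u_m+c\right). \tag{13}$$

The sum $\sum_{j=m+1}^na_j$ tends to $\infty$ if $a<1$, and to $k\ln2$ if $a=1$. In the second case $2^{\rho/2-k}<1$. So in both cases (9) provides $\theta<1$ and $N\ge2$ such that (13) holds and $2^{\rho/2}P_{m,n}\le\theta$ for all $n>N$. By induction,

$$u_n\le\max\left\{u_1,\dots,u_N,\ \frac{2^{\rho/2}c}{1-\theta}\right\}\qquad\text{for all }n.$$

Finally, $\|I_n\|\le\|z_n\|+a_n\sqrt{s_n}=O(n^{-\rho/2})$. ∎

***Proof of Theorem 3:*** This step is the same as in [4]. On the event $\hat f_n\ge f/2$,

$$|\hat\phi_n-\phi_n^*|=\frac{\big|(\hat R_n-R_n)-\phi_n^*(\hat f_n-f)\big|}{\hat f_n}\le\frac2f\Big(I_n+|\phi_n^*|\,|\hat f_n-f|\Big). \tag{14}$$

By Condition B, this event has probability tending to one. In the strong version it occurs for all large $n$ with probability one. The right side of (14) tends to zero by Conditions A and C. The last assertion follows from Theorem 1. ∎

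***Proof of Theorem 4:*** Clearly $|d_n|=f(x)\delta_n$. By Theorem 1 it is enough to show that

$$v_n\le c\,w_n,\qquad |b_n|\le c\,S_n, \tag{15}$$

with $c$ independent of $n$. We use the kernel estimates of [4] and include their proofs. For any kernel,

$$v_n\le E\xi_n^2\le\min\left\{m_n'\int K_n^2(x,u)\,du,\ \ m_n''\sup_uK_n^2(x,u)\right\},\qquad E\xi_n=\int K_n(x,u)R_n(u)\,du.$$

For kernel (4), orthonormality gives $\int K_n^2(x,u)\,du=\sum_{|\underline j|\le q(n)}\Psi_{\underline j}^2(x)\le\kappa_n$. Also $|K_n|\le\kappa_n$, and $|b_n|=S_n$ by definition.

For kernel (3), $K$ is bounded and integrable. We have $\int K_n^2(x,u)\,du=\kappa_n\int K^2$ and $\sup_uK_n^2(x,u)=\kappa_n^2\sup K^2$. Moreover,

$$b_n=\int K(u)\,[R_n(x-h_nu)-R_n(x)]\,du.$$

Apply Taylor's formula. The terms of degrees $1,\dots,r-1$ integrate to zero, because each contains a vanishing moment of $H$. The remainder contributes at most

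$$\frac{h_n^rD_n}{r!}\int|K(u)|\Big(\sum_{i=1}^p|u^{(i)}|\Big)^rdu,$$

and this integral is finite. This proves (15). ∎

## References

[1] D. F. Specht, "A general regression neural network," *IEEE Trans. Neural Networks*, vol. 2, pp. 568–576, 1991.

[2] E. A. Nadaraya, "On estimating regression," *Theory Probab. Appl.*, vol. 9, pp. 141–142, 1964.

[3] G. S. Watson, "Smooth regression analysis," *Sankhyā Ser. A*, vol. 26, pp. 359–372, 1964.

[4] L. Rutkowski, "Generalized regression neural networks in time-varying environment," *IEEE Trans. Neural Networks*, vol. 15, pp. 576–596, 2004.

[5] V. Dupač, "A dynamic stochastic approximation method," *Ann. Math. Statist.*, vol. 36, pp. 1695–1702, 1965.

[6] E. M. Braverman and L. I. Rozonoer, "Convergence of random processes in machine learning theory," *Automat. Remote Contr.*, vol. 30, pp. 44–64, 1969.

[7] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Statist.*, vol. 25, pp. 463–483, 1954.

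[8] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. New York: Academic, 1971, pp. 233–257.

[9] R. L. Karandikar and M. Vidyasagar, "Convergence rates for stochastic approximation: Biased noise with unbounded variance, and applications," arXiv:2312.02828, 2023.

[10] V. Norkin and V. Kirilyuk, "Constrained recursive kernel density/regression estimation by stochastic quasi-gradient methods," arXiv:2406.16550, 2024.

[11] A. Dvoretzky, "On stochastic approximation," in *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1956, pp. 39–55.

[12] M. Neri, N. Pischke, and T. Powell, "An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation," arXiv:2504.12922, 2025, revised 2026.

[13] A. Kolmogoroff, "Über die Summen durch den Zufall bestimmter unabhängiger Größen," *Math. Ann.*, vol. 99, pp. 309–319, 1928.

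[14] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

[15] F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," in *Advances in Neural Information Processing Systems*, vol. 24, 2011.
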